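# EXACT DUALITY-GAP PENALTIES FOR HYPERPARAMETER OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Penalizing the lower-level duality gap turns the tuning of norm regularizers into a single-level problem with one bilinear term per hyperparameter. We ask whether such a penalty can be exact at a finite penalty parameter. For least-squares training, the usual version is not. It becomes exact, for all polyhedral norms, when the dual variable is tied to the training residual. This holds for every design, every smooth validation loss that is bounded below, and all training labels outside finitely many hyperplanes. The proof rests on the observation that the duality gap bounds the variance of an unbiased random rounding onto exact solutions. For the Lasso with Gaussian label noise, a polynomially bounded penalty parameter suffices with high probability. Among semialgebraic norms, only the polyhedral ones have this generic exactness. For the group and sparse group Lasso, we restore it with an explicit extra term.

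## 1 INTRODUCTION

Regularized least squares fits training data $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ by choosing a model from
$$S(b,\lambda)=\arg\min_x\Big\{\tfrac12\|Ax-b\|^2+\sum_{i=1}^H\lambda_iR_i(x)\Big\},\tag{1}$$
where the $R_i$ are norms or seminorms. Selecting the weights by a validation loss $L$ gives the bilevel problem
$$V(b)=\inf\{L(x):\ \lambda\ge0,\ x\in S(b,\lambda)\}.\tag{2}$$

The lower-level duality based penalty method (LDPM; Anonymous, n.d.) replaces the constraint in (2) by $\beta$ times the duality gap of (1). Its theory lets $\beta$ grow with the desired accuracy. Its experiments instead use a small fixed $\beta$, and its Appendix D justifies this by describing the penalty as exact. We ask whether a penalty with this structure can be exact, and for which norms.

The standard route to exactness bounds the distance to the feasible set by a multiple of the penalty. That bound fails at the kinks of a regularization path (Example 4.1), so a different argument is needed.

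### 1.1 Main Contributions

- For polyhedral norms, one linear constraint makes the penalty globally exact for almost all labels. If $L$ is convex, it also eliminates every infeasible local minimizer (Theorem 2.5). The design may be rank deficient, and solutions need not be unique.
- For the Lasso with noisy labels, the required $\beta$ is polynomially bounded (Theorem 2.6).
- For polyhedral norms, the unmodified LDPM problem generically solves (2) exactly, but for slightly wrong labels. Correcting the labels gives geometric convergence at fixed $\beta$ (Theorem 2.7).
- Exactness fails on an open set of data for every nonpolyhedral semialgebraic norm (Theorem 3.1). An extra term restores it for group norms with injective designs (Theorem 3.2).

### 1.2 Related Work

**Penalties in Bilevel Optimization.** The duality reformulation of (2) is due to Chen et al. (2024). The gap penalty is exact for linear bilevel programs (White & Anandalingam, 1993). In general, local exactness of a value-function penalty is the restrictive property of partial calmness (Ye & Zhu, 1995; Mehlitz et al., 2021), so penalties are usually increased with the accuracy (Shen & Chen, 2023). Ke et al. (2022) prove generic partial calmness for smooth problems with one upper-level variable, keeping the nonconvex stationarity system as a constraint. Zheng et al. (2026) use the $\ell_1$ norm of the lower-level gradient as an exact penalty.

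**Complementarity Penalties.** This is the closest earlier work. Exactness results based on error bounds typically use fractional powers, nonsmooth residuals, or special structure such as strict complementarity (Luo et al., 1996; Marcotte & Zhu, 1996). The smooth product penalty is locally exact under stationarity and second-order conditions (Ralph & Wright, 2004; Anitescu, 2005; see also Hu & Ralph, 2004). The relevant constraint qualification is generic among all complementarity programs (Scholtes & Stöhr, 2001). Those results apply to instances of (2) once their hypotheses are verified. Theorem 2.5 is global, needs no second-order condition, and has an exceptional set that does not depend on $L$.

**Borrowed Ideas.** Our rounding step is that of pivotal sampling (Deville & Tillé, 1998). The link between quadratic minorants of a value function and exact augmented Lagrangians is due to Rockafellar (1974). Algorithm 1 is a method of multipliers, in the residual-adding form of Osher et al. (2005). Li & Singer (2018) applied smoothed analysis to the Lasso path.

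## 2 PENALIZATION FRAMEWORK

We first split the duality gap into two parts and interpret one of them as a variance. We then derive exactness. The following assumption is in force throughout.

**Assumption 2.1.** $L$ is bounded below and has an $L_1$-Lipschitz gradient.

### 2.1 The Duality Gap as a Variance

Let $B_i=\partial R_i(0)$, which for a norm is the dual unit ball. We call $R_i$ *polyhedral* if $B_i$ is a polytope. Examples are the $\ell_1$, $\ell_\infty$, sorted $\ell_1$ and fused Lasso penalties. Let $z=(x,r,w,\rho,\lambda)$ range over $\mathcal Z=\mathcal K_1\times\mathcal K_2$, where
$$\mathcal K_1=\{(x,r):R_i(x)\le r_i\},\qquad \mathcal K_2=\Big\{(w,\rho,\lambda):\lambda\ge0,\ \rho_i\in\lambda_iB_i,\ A^\top w=\sum_i\rho_i\Big\}.$$
The conjugate of the training loss at $-y$ is $\min\{\frac12\|w\|^2-\langle b,w\rangle:A^\top w=y\}$. The LDPM problem is therefore
$$V_\beta(b)=\inf_{z\in\mathcal Z}\ L(x)+\beta p_b(z),\qquad p_b(z)=\tfrac12\|Ax-b\|^2+\tfrac12\|w\|^2-\langle b,w\rangle+\langle\lambda,r\rangle.\tag{3}$$
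Completing the square gives
$$p_b(z)=\tfrac12\|Ax+w-b\|^2+q(z),\qquad q(z)=\sum_i\big(\lambda_ir_i-\langle\rho_i,x\rangle\big).\tag{4}$$

The form $q$ is bilinear and nonnegative on $\mathcal K_1\times\mathcal K_2$. By the optimality conditions of (1), $q(z)=0$ implies $x\in S(Ax+w,\lambda)$. Conversely, every $x\in S(b,\lambda)$ extends to a point $z$ with $p_b(z)=0$.

We call $z$ a *certified solution for $b$* if $p_b(z)=0$ and $L(x)=V(b)$. A penalized problem is *exact* if its infimum is $V(b)$ and its minimizers are precisely the certified solutions. Problem (3) fails this test already for the Lasso.

**Proposition 2.2.** *Consider the Lasso with $A$ injective and $L$ strictly convex. For almost every $b$, if (2) has a solution with at least two nonzero coefficients, then $V_\beta(b)<V(b)$ for all $\beta>0$.*

The term $q$ behaves better than this suggests. For a random vector, write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

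**Lemma 2.3.** *Let $(u_i)$ and $(v_j)$ be finite families of nonzero vectors, and let $E$ be a set of pairs $(i,j)$, called conflicts. There are finitely valued random variables $\xi_i,\eta_j\ge0$ of mean one such that $\xi_i\eta_j=0$ on $E$, the sum $\sum\xi_i\|u_i\|+\sum\eta_j\|v_j\|$ is constant, and*
$$\operatorname{Var}\sum_i\xi_iu_i=\operatorname{Var}\sum_j\eta_jv_j=\sum_{(i,j)\in E}\|u_i\|\|v_j\|.$$

**Proposition 2.4.** *If the $R_i$ are polyhedral, there is a constant $C$ such that every $z\in\mathcal Z$ is the mean of a random $Z\in\mathcal Z$ with $q(Z)=0$ and $\operatorname{Var}Z\le Cq(z)$.*

An unbiased perturbation changes the expectation of a smooth function by at most a multiple of its variance. A displacement of order $\sqrt q$ thus costs only $O(q)$.

### 2.2 Exactness of the Tied Problem

Imposing $w=b-Ax$ removes the square in (4) and gives the *tied problem*
$$\inf_{z\in\mathcal Z,\ w=b-Ax}\ L(x)+\beta\big(\|Ax\|^2-\langle b,Ax\rangle+\langle\lambda,r\rangle\big).\tag{5}$$
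The bracket equals $q(z)$. As in (3), the objective is smooth, the constraints are convex, and the penalty is convex apart from $\langle\lambda,r\rangle$.

**Theorem 2.5.** *Let $A$ be arbitrary and the $R_i$ polyhedral. There is a finite union $\mathcal D$ of proper subspaces of $\mathbb R^m$, independent of $L$, such that the following hold for every $b\notin\mathcal D$.*

*(i) There is a constant $C_b$, independent of $L$, such that (5) is exact whenever*
$$\beta>C_b\big(L_1+V(b)-\inf L\big).$$

*(ii) If $L$ is convex and $\beta$ is sufficiently large, every local minimizer of (5) satisfies $x\in S(b,\lambda)$. If it also has $r_i=R_i(x)$ for all $i$, then $(x,\lambda)$ is a local solution of (2).*

An exceptional set is unavoidable (Example 4.2). For the Lasso, label noise keeps the threshold polynomial.

**Theorem 2.6.** *Consider the Lasso with $\alpha I\preceq A^\top A\preceq I$, $\alpha>0$, and $b\sim N(\bar b,\sigma^2I)$. Let $\pi\in(0,1)$. With probability at least $1-\pi$, simultaneously for all $L$, problem (5) is exact whenever*
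$$\beta>P\cdot(L_0/\sigma+L_1).$$
*Here $L_0$ is the maximum of $\|\nabla L\|$ on the Lasso path, and $P$ is a universal polynomial in $n$, $1/\alpha$, $\|\bar b\|/\sigma$ and $1/\pi$.*

### 2.3 Exactness by Label Correction

Tying couples the two cones, so their separate projections no longer suffice. We can instead keep (3) and change the labels supplied to it.

Call $b$ *regular* if $V$ is $C^2$ near $b$. If $L$ and the $R_i$ are semialgebraic, as with least-squares validation, then so is $V$. The regular labels then form an open set of full measure (van den Dries & Miller, 1996).

**Algorithm 1** Label Correction for Problem (3)

1. Set $b^0=b$ and fix $\beta$. For $k=0,1,\dots$, repeat steps 2 and 3.
2. Let $z^k$ be a global minimizer of (3) with labels $b^k$.
3. Set $c^k=Ax^k+w^k$ and $b^{k+1}=b^k+(b-c^k)$.

**Theorem 2.7.** *Let the $R_i$ be polyhedral and $b$ regular. There are $K>0$ and $\beta_0\ge4K$ such that the following hold for $\beta\ge\beta_0$.*

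*(i) The minimizers of (3) with labels $b+\nabla V(b)/\beta$ are precisely the certified solutions for $b$.*

*(ii) The minimizers of (3) with labels $b$ are precisely the certified solutions for $c$, where $c$ is the point near $b$ with $c+\nabla V(c)/\beta=b$. Moreover,*
$$V(b)-V_\beta(b)=\frac{\|\nabla V(b)\|^2}{2\beta}+O(\beta^{-2}).$$

*(iii) Suppose (2) has a solution for all labels near $b$. Then Algorithm 1 is well defined, $z^k$ is a certified solution for $c^k$, and*
$$\|c^k-b\|\le(2K/\beta)^{k+1},\qquad |L(x^k)-V(b)|\le K(2K/\beta)^{k+1}.$$

When $\nabla V(b)\ne0$, approximating $V(b)$ within $\epsilon$ by $V_\beta(b)$ therefore requires $\beta$ of order $1/\epsilon$. Algorithm 1 needs $O(\log(1/\epsilon))$ solves at one fixed $\beta$. The proofs for this section are in Appendix A.

## 3 NONPOLYHEDRAL REGULARIZERS

### 3.1 Single Regularization Term

Curvature of the norm obstructs exactness of the tied problem.

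**Theorem 3.1.** *Let $R$ be a semialgebraic norm that is not polyhedral. Take $H=1$, $A=I$ and $L(x)=\frac12\|x-d\|^2$. There is a nonempty open set of pairs $(b,d)$ for which the infimum of (5) is smaller than $V(b)$ for every $\beta$.*

Together with Theorem 2.5, this gives a characterization. For a semialgebraic norm in this model, (5) is exact at some finite $\beta$ for almost all $(b,d)$ if and only if the norm is polyhedral.

### 3.2 Group and Sparse Group Regularization

Partition the coordinates into groups $g$ and consider
$$\lambda_0\|x\|_1+\sum_g\lambda_g\|x_g\|.$$
Omitting the first term gives the group Lasso. With a single group, the attainable models are those of the elastic net. These are the three families in the LDPM experiments.

Write $a$ for the dual variable of the $\ell_1$ norm and $y_g$ for those of the group norms, so that $A^\top w=a+y$. Add a scalar variable $s\ge\|y\|_1$ and define
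$$J=\lambda_0s-\langle a,y\rangle+\sum_g\|\lambda_gx_g-r_gy_g\|\ \ge0.\tag{6}$$
For the group Lasso, set $\lambda_0=0$ and $a=0$. Each summand in (6) is the norm of the vector part of the Jordan product of second-order cone programming (Alizadeh & Goldfarb, 2003). The duality gap contains only the scalar part.

**Theorem 3.2.** *Let $A$ be injective and $0<\kappa\le\min\{\sigma_{\min}(A)^2,\|A\|^{-2}\}$. Replace $q$ by $q+\kappa J$ in (3)–(5). At every regular $b$, the tied problem is exact for all sufficiently large $\beta$, and the conclusions of Theorem 2.7 hold. The modified penalty becomes convex after adding $2(\|\lambda\|^2+\|r\|^2+s^2)$.*

The modified penalty is nonsmooth, but its nonconvexity is still confined to $O(H)$ scalar variables. The proofs for this section are in Appendix B.

## 4 EXAMPLES

Both examples use the Lasso with $A=I_2$.

**Example 4.1 (Variance without an error bound).** Let $b=(2,1)$ and $0<t\le\frac12$. The point $x=(1,t)$ with $\lambda=1$ and $r=1+t$ is feasible for (5). It has $q=t^2$, whereas its distance to the path is $t/\sqrt2$. However, it is the midpoint of the path points $(1+2t,2t)$ and $(1-2t,0)$. Hence $L(x)+\frac52L_1q\ge V(b)$.

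**Example 4.2 (Exceptional labels).** Let $b=(1,1)$ and $L(x)=\frac12\|x-(1,-1)\|^2$, so $V(b)=1$. The point $x=(t,0)$ with $\lambda=1$ and $r=t$ has tied objective $1-t+(\beta+\frac12)t^2$. For every $\beta$, this is below $1$ for small $t>0$.

## 5 CONCLUSIONS

For polyhedral norms and generic labels, the duality-gap penalty is inexact only because of the square in (4). Tying the dual variable or correcting the labels removes that error. Curved norms create a second obstruction, which (6) removes for group norms.

These results concern least-squares training and the minimizers of nonconvex problems. They do not give an efficient global solver. Polynomial bounds on $\beta$ with many hyperparameters, and Theorem 3.2 for rank-deficient designs, are not established here.

## REFERENCES

F. Alizadeh and D. Goldfarb. Second-order cone programming. *Mathematical Programming*, 95, 2003.

M. Anitescu. On using the elastic mode in nonlinear programming approaches to mathematical programs with complementarity constraints. *SIAM Journal on Optimization*, 15, 2005.

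Anonymous. Lower-level duality based penalty methods for hyperparameter optimization. Manuscript under review, n.d.

H. Chen, H. Xu, R. Jiang, and A. M.-C. So. Lower-level duality based reformulation and majorization minimization algorithm for hyperparameter optimization. arXiv:2403.00314, 2024.

J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85, 1998.

X. M. Hu and D. Ralph. Convergence of a penalty method for mathematical programming with complementarity constraints. *Journal of Optimization Theory and Applications*, 123, 2004.

R. Ke, W. Yao, J. J. Ye, and J. Zhang. Generic property of the partial calmness condition for bilevel programming problems. *SIAM Journal on Optimization*, 32, 2022.

Y. Li and Y. Singer. The well-tempered Lasso. In *ICML*, 2018.

Z.-Q. Luo, J.-S. Pang, D. Ralph, and S.-Q. Wu. Exact penalization and stationarity conditions of mathematical programs with equilibrium constraints. *Mathematical Programming*, 75, 1996.

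P. Marcotte and D. L. Zhu. Exact and inexact penalty methods for the generalized bilevel programming problem. *Mathematical Programming*, 74, 1996.

P. Mehlitz, L. I. Minchenko, and A. B. Zemkoho. A note on partial calmness for bilevel optimization problems with linearly structured lower level. *Optimization Letters*, 15, 2021.

S. Osher, M. Burger, D. Goldfarb, J. Xu, and W. Yin. An iterative regularization method for total variation-based image restoration. *Multiscale Modeling & Simulation*, 4, 2005.

D. Ralph and S. J. Wright. Some properties of regularization and penalization schemes for MPECs. *Optimization Methods and Software*, 19, 2004.

R. T. Rockafellar. Augmented Lagrange multiplier functions and duality in nonconvex programming. *SIAM Journal on Control*, 12, 1974.

S. Scholtes and M. Stöhr. How stringent is the linear independence assumption for mathematical programs with complementarity constraints? *Mathematics of Operations Research*, 26, 2001.

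H. Shen and T. Chen. On penalty-based bilevel gradient descent method. In *ICML*, 2023.

L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84, 1996.

D. J. White and G. Anandalingam. A penalty function approach for solving bi-level linear programs. *Journal of Global Optimization*, 3, 1993.

J. J. Ye and D. L. Zhu. Optimality conditions for bilevel programming problems. *Optimization*, 33, 1995.

Y. Zheng, J. Li, and Q. Li. Exact-penalty prox-linear methods for bilevel optimization with $\ell_1$ lower-level gradient penalty. arXiv:2606.01055, 2026.

## A PROOFS FOR SECTION 2

We repeatedly use the following observation. If $L(x)+\beta_1q(z)\ge V(b)$ on the feasible set of (5), then (5) is exact for every $\beta>\beta_1$.

### A.1 Proof of Proposition 2.2

Let $z^*$ be a certified solution whose model $x^*$ has support $I$, with $|I|\ge2$. Replace $x^*$ by $x^*+d$, with $d$ small and supported on $I$, and set $r=\|x^*+d\|_1$. The signs do not change, so $q=0$ and $p_b=\frac12\|Ad\|^2$.

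If $V_\beta(b)=V(b)$, it follows that $\nabla_IL(x^*)=0$. Thus $x^*$ is the unique minimizer of $L$ on $\mathbb R^I$, which does not depend on $b$. The Lasso optimality conditions now place $A_I^\top b$ on the fixed line $A_I^\top Ax^*+\mathbb R\operatorname{sgn}(x_I^*)$. Since $A_I^\top$ is surjective and $|I|\ge2$, this confines $b$ to a null set. There are finitely many $I$. ∎

### A.2 Proofs of Lemma 2.3 and Proposition 2.4

Start with all multipliers equal to one and process each conflict once. At $(i,j)$, let $\mu=\xi_i\|u_i\|$ and $\nu=\eta_j\|v_j\|$ be the current masses. If both are positive, replace them by $(\mu+\nu,0)$ with probability $\mu/(\mu+\nu)$, and by $(0,\mu+\nu)$ otherwise.

This step preserves the total mass and all conditional means. Each of the two masses has conditional variance $\mu\nu$. Zero masses stay zero, so resolved conflicts stay resolved.

A step at another conflict changes at most one factor of $\xi_i\eta_j$, and hence preserves its expectation. Therefore $\mathbb E[\mu\nu]=\|u_i\|\|v_j\|$ when $(i,j)$ is reached. Summing the variances of the orthogonal martingale increments proves the lemma.

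For the proposition, choose finitely many unit generators $u_i$ of $\mathcal K_1$ and $v_j$ of $\mathcal K_2$, with $N$ generators in all. Every $z\in\mathcal Z$ has the form
$$z(\zeta)=\Big(\sum_i\zeta_iu_i,\ \sum_j\zeta_jv_j\Big),\quad \zeta\in\mathbb R^N_+,\qquad q(z)=\sum_{i,j}q_{ij}\zeta_i\zeta_j,\tag{7}$$
where $q_{ij}=q(u_i,v_j)\ge0$. Declare a conflict when $q_{ij}>0$. Let $q_*$ be the smallest such value, or $1$ if there is none. Applying the lemma to the nonzero summands in (7) gives $Z$ with $q(Z)=0$ and $\operatorname{Var}Z\le2q(z)/q_*$. ∎

### A.3 Proof of Theorem 2.5

Use (7) and define the matrix $M$ by $M\zeta=Ax+w$. The constraints of (5) become $\zeta\ge0$ and $M\zeta=b$. The columns of $M$ span $\mathbb R^m$, because $x$ is arbitrary and every $w\in\ker A^\top$ is allowed. Let $\mathcal D$ be the union of the proper subspaces spanned by sets of columns.

Fix $b\notin\mathcal D$ and choose $\delta>0$ with $N\delta\max_k\|M_k\|<\operatorname{dist}(b,\mathcal D)$. For every feasible $\zeta$, the columns indexed by $F=\{k:\zeta_k\ge\delta\}$ then span $\mathbb R^m$. Hence there is a linear map $T_F:\mathbb R^N\to\ker M$ that changes only the coordinates in $F$. There are finitely many sets $F$, so $\|T_F\|\le C_0$ for a common $C_0\ge1$.

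**Part (i).** Set $\tau=\delta/(2NC_0)$ and $\Delta=V(b)-\inf L$. It suffices to consider feasible points with $L(x)\le V(b)$. If $q\ge q_*\tau^2$, then $L(x)+\Delta q/(q_*\tau^2)\ge V(b)$.

Suppose $q<q_*\tau^2$, and call a coordinate *large* if it is at least $\tau$. No two large coordinates conflict. The coordinates that conflict with a large one have total mass at most $q/(q_*\tau)$. Set them to zero, and apply Lemma 2.3 to the remaining coordinates in $(0,\tau)$. The total displacement $d$ satisfies
$$\|d\|\le2N\tau,\qquad \|\mathbb Ed\|\le\frac q{q_*\tau},\qquad \mathbb E\|d\|^2\le\frac{q^2}{q_*^2\tau^2}+\frac{2q}{q_*}\le\frac{3q}{q_*}.$$

Put $\zeta'=\zeta+T_Fd$. Then $M\zeta'=b$, and $\zeta'\ge0$ because $\|T_Fd\|\le\delta$. Its support contains no conflict, since the correction affects only large coordinates. Its model $X$ is therefore feasible for (2), and
$$V(b)\le\mathbb EL(X)\le L(x)+\|\nabla L(x)\|\,\|\mathbb EX-x\|+\tfrac{L_1}2\mathbb E\|X-x\|^2.\tag{8}$$
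Both moments in (8) are at most a constant times $q$, with the constant independent of $L$. Finally, Assumption 2.1 gives $\|\nabla L(x)\|\le\sqrt{2L_1\Delta}\le L_1+\Delta$. This proves (i).

**Part (ii).** We first show that one ball meets every $S(b,\lambda)$. Problem (1) is a convex quadratic program bounded below, so it has a solution $x$. Comparison with zero gives $\|Ax\|\le2\|b\|$. Represent a zero-gap extension of $x$ by (7).

By Carathéodory's theorem, $Ax$ is a nonnegative combination of linearly independent images of the $u_i$ with $\zeta_i>0$. The coefficients are uniformly bounded. They define another model with the same $Ax$ and no conflicts, hence another solution. Let $D$ be the maximum of $L-\inf L$ on the resulting ball.

Let $z=z(\zeta)$ be a local minimizer of (5), so that $\zeta$ is a local minimizer in the generator coordinates. For fixed $\lambda$ the problem is convex. Comparison with the solution just found gives
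$$q(z)\le D/\beta,\qquad \|\nabla L(x)\|\le\sqrt{2L_1D}.$$
For large $\beta$, the set $F$ thus contains no conflict, and the coordinates conflicting with $F$ have total mass $O(1/\beta)$. These bounds are uniform in $z$.

Suppose one of those coordinates, $\zeta_k$, is positive. Along the feasible direction $-T_Fe_k$, the derivative of $q$ is at most $-q_*\delta+O(1/\beta)$, while that of $L$ is bounded. This is a descent direction for large $\beta$. So $F$ conflicts with no positive coordinate.

If $q(z)>0$, there is consequently a conflict $(i,j)$ between positive coordinates outside $F$. Both points $\zeta\pm tT_F(e_i-e_j)$ are feasible for small $t$. Their average objective exceeds the objective at $\zeta$ by at most $(CL_1-\beta q_{ij})t^2$, for a uniform constant $C$. This is negative for large $\beta$. Hence $q(z)=0$.

Finally, suppose $r_i=R_i(x)$ for all $i$. Let $(x',\lambda')$ be feasible for (2) and near $(x,\lambda)$. By Hoffman's error bound for linear systems, $(x',(R_i(x'))_i,\lambda')$ extends to a feasible point of (5) near $z$. The objective of (5) does not depend on $\rho$, so its value there is $L(x')$. Thus $L(x')\ge L(x)$. ∎

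### A.4 Proof of Theorem 2.6

Rescale so that $\sigma=1$. We write $\lesssim$ for inequality up to a polynomial factor in $n$ and $1/\alpha$. We write $\ll$ when the ratio is at most a sufficiently small inverse polynomial of this kind.

Let $G=A^\top A$ and $c=A^\top b$. Let $x(\lambda)$ be the Lasso solution, put $\rho(\lambda)=c-Gx(\lambda)$, and define the margins
$$m_j(\lambda)=|x_j(\lambda)|+\big(\lambda-|\rho_j(\lambda)|\big).$$
At most one of the two summands is nonzero. By strong convexity, the path and the margins have Lipschitz constants $\lesssim1$.

**Step 1: a good event.** For fixed $\lambda$ and $|I|\le2$, we claim that
$$\Pr[m_j(\lambda)\le t\text{ for all }j\in I]\lesssim t^{|I|}.\tag{9}$$
Let $x^I$ solve the Lasso with the coordinates in $I$ fixed at zero. It depends only on $c_{I^c}$. On the event in (9), strong convexity gives $\|x(\lambda)-x^I\|\lesssim t$. So each $c_j$ with $j\in I$ is within $\lesssim t$ of one of the values $(Gx^I)_j\pm\lambda$. Given $c_{I^c}$, the vector $c_I$ is Gaussian with covariance at least $\alpha$ times the identity. This proves (9).

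Set $T=1+\|\bar b\|+\sqrt{3n/\pi}$. By Markov's inequality, with probability at least $1-\pi/3$ all margins are at least one for $\lambda\ge T$. Choose, in this order and with polynomially bounded reciprocals,
$$\delta\ll\pi/T,\qquad h\ll\delta,\qquad \varepsilon\ll\pi h/T,\qquad \tau\ll\delta\varepsilon^2.$$
Apply (9) to pairs of indices on a grid of spacing $\delta$, and to single indices on a grid of spacing $h$. Union bounds and Lipschitz continuity show that, with probability at least $1-\pi$:

- (E1) at each $\lambda\ge0$, at most one margin is below $\delta$;
- (E2) at $\lambda=0,h,2h,\dots$, every margin exceeds $\varepsilon$.

On this event we construct, for every feasible point of (5), a random path point $X$ with
$$\|\mathbb EX-x\|\le P'q,\qquad \mathbb E\|X-x\|^2\le P'q,\tag{10}$$
where $P'$ is polynomial. This suffices. Indeed, with $\omega=(\mathbb E\|X-x\|^2)^{1/2}$, we have $\|\nabla L(x)\|\le L_0+L_1\omega$ and $\|\mathbb EX-x\|\le\omega$. So (8) gives $V(b)\le L(x)+P'(L_0+\frac32L_1)q$.

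**Step 2: away from kinks.** We may take $r=\|x\|_1$. Then $q=\sum_k(\lambda|x_k|-\rho_kx_k)$, where $\rho=c-Gx$ and $\|\rho\|_\infty\le\lambda$. Also,
$$\alpha\|x-x(\lambda)\|^2\le\langle\rho(\lambda)-\rho,\ x-x(\lambda)\rangle\le q.$$
If $q\ge\alpha\tau^2/4$, then $X=x(\lambda)$ satisfies (10). Otherwise, $x$ and $\rho$ are within $\tau/2$ of $x(\lambda)$ and $\rho(\lambda)$.

For each $k$ with $m_k(\lambda)\ge\tau$, define an affine function of $(x',\lambda')$ by
$$f_k=\begin{cases}x'_k,&x_k(\lambda)=0,\\ \lambda'-\operatorname{sgn}(x_k(\lambda))(c-Gx')_k,&x_k(\lambda)\ne0.\end{cases}$$
It vanishes at $(x(\lambda),\lambda)$, and the $k$th summand of $q$ is at least $\frac\tau2|f_k(x,\lambda)|$.

If all margins are at least $\tau$, this system is block triangular in $x'$. Up to signs, its diagonal blocks are an identity and a principal submatrix of $G$. Hence $\|x-x(\lambda)\|\lesssim q/\tau$, and again $X=x(\lambda)$ works.

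**Step 3: near a kink.** Suppose $m_j(\lambda)<\tau$. All other margins are at least $\delta$ by (E1). Applying (E2) at zero gives $\lambda\gtrsim\varepsilon$. After a sign change, we may therefore assume that $\rho_j(\lambda)$ and $\rho_j$ are positive. Put $u=x'_j$ and $s=\lambda'-(c-Gx')_j$.

The plane $\Pi=\{f_k=0\text{ for all }k\ne j\}$ is a graph over $(u,\lambda')$ with slope $\lesssim1$. On it,
$$s=s_0+a(\lambda'-\lambda)+\gamma u,$$
where $|s_0|\le\tau$ and $\gamma\in[\alpha,1]$ is a Schur complement in $G$. A point of $\Pi$ at distance $\ll\delta$ from $(x(\lambda),\lambda)$ satisfies the Lasso optimality conditions if
$$u\ge0,\qquad 0\le s\le\lambda',\qquad us=0.\tag{11}$$

We claim that $|a|\gtrsim\varepsilon$. Take a grid point $\lambda'\in[\lambda,\lambda+h]$ and let $t=s_0+a(\lambda'-\lambda)$. Choose $(u,s)=(0,t)$ if $t\ge0$, and $(-t/\gamma,0)$ otherwise. If $|a|\ll\varepsilon$, this point is close enough and satisfies (11), and its $j$th margin is at most $|t|/\alpha<\varepsilon$. That contradicts (E2).

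Consequently $((f_k)_{k\ne j},u,s)$ is an affine coordinate system whose inverse has Lipschitz constant $\lesssim1/\varepsilon$. Since $\tau\ll\delta\varepsilon^2$, the points of $\Pi$ with $(u,s)=(t,0)$ or $(0,t)$ lie on the path for $0\le t\le2\tau$.

Now evaluate $u$ and $s$ at $(x,\lambda)$, and put $u_+=\max(u,0)$. We have
$$s\ge0,\qquad |u|+s\le2\tau,\qquad u_+s\le q,\qquad |u-u_+|\le q/\lambda.$$
Let $X$ be the model at the point $(u_++s,0)$ of $\Pi$ with probability $u_+/(u_++s)$, and at $(0,u_++s)$ otherwise. If $u_++s=0$, use $(0,0)$. Then $\|\mathbb EX-x\|\lesssim q/(\varepsilon\tau)$ and $\operatorname{Var}X\lesssim q/\varepsilon^2$. Since $q\le\tau^2$, (10) follows. ∎

### A.5 Proof of Theorem 2.7

We use Proposition 2.4 only through the following consequence.

**(★)** For every $z\in\mathcal Z$ there is a random pair $(X,W)$ with mean $(x,w)$ such that $X\in S(AX+W,\lambda')$ for some random $\lambda'\ge0$, and $\operatorname{Var}X+\operatorname{Var}(AX+W)\le Cq(z)$.

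Choose $\delta$ so that $V$ is $C^2$ near the closed ball of radius $3\delta$ about $b$. Let $K$ bound its gradient and Hessian there. After enlarging $K$,
$$V(c')\ge V(c)+\langle\nabla V(c),c'-c\rangle-\tfrac K2\|c'-c\|^2\tag{12}$$
for all $c'$ and all $c$ with $\|c-b\|\le2\delta$. For $\|c'-c\|\le\delta$ this is Taylor's theorem. For the other $c'$ it follows from $V\ge\inf L$.

Put $g=\nabla V(c)$. Take expectations in $L(X)\ge V(AX+W)$, using (12) and the smoothness of $L$. With $\beta_1=\max\{K,CK/2,CL_1/2\}$, we obtain
$$L(x)-\langle g,Ax+w-c\rangle+\beta_1p_c(z)\ge V(c)\qquad\text{for all }z\in\mathcal Z.\tag{13}$$
Expanding the square in (4) now gives
$$L(x)+\beta p_{c+g/\beta}(z)\ge V(c)+\frac{\|g\|^2}{2\beta}+(\beta-\beta_1)p_c(z).$$
When $p_c(z)=0$, the left side equals $L(x)+\|g\|^2/(2\beta)$. Thus, for $\beta>\beta_1$, problem (3) with labels $c+g/\beta$ has value $V(c)+\|g\|^2/(2\beta)$. Its minimizers are precisely the certified solutions for $c$. Taking $c=b$ proves (i).

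Suppose also $\beta\ge\max\{4K,K/\delta\}$. If $\|\tilde b-b\|\le\delta$, the map $c\mapsto\tilde b-\nabla V(c)/\beta$ is a contraction of the ball of radius $2\delta$ about $b$. So $\tilde b=c+\nabla V(c)/\beta$ for a unique $c$ in that ball. Taking $\tilde b=b$ and expanding $V$ about $b$ proves (ii).

For (iii), induction gives $b^k=c^k+\nabla V(c^k)/\beta$ and $b^{k+1}=b+\nabla V(c^k)/\beta$. In particular, $\|b^{k+1}-b\|\le\delta$. Hence $\|c^0-b\|\le K/\beta$ and
$$\|c^{k+1}-b\|=\frac{\|\nabla V(c^k)-\nabla V(c^{k+1})\|}{\beta}\le\frac K\beta\big(\|c^k-b\|+\|c^{k+1}-b\|\big).$$
This gives the bound on $c^k$. The bound on $L(x^k)=V(c^k)$ follows. ∎

## B PROOFS FOR SECTION 3

### B.1 Proof of Theorem 3.1

The norm $R$ is $C^3$ on an open dense semialgebraic set, which has finitely many components. If its Hessian vanished there, $\nabla R$ would take finitely many values on that set. Since $R(x)=\langle\nabla R(x),x\rangle$, the norm would then be polyhedral. So there is a point $x_0$ of this set with $Q=\nabla^2R(x_0)\ne0$. Homogeneity gives $Qx_0=0$.

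Set $b=x_0+\nabla R(x_0)$. The path $x(\lambda)=\operatorname{prox}_{\lambda R}(b)$ passes through $x_0$ at $\lambda=1$. By the implicit function theorem it is $C^2$ there, with tangent $t=-(I+Q)^{-1}\nabla R(x_0)$.

There is a vector $\nu\perp t$ with $Q\nu\ne0$. Otherwise the range of $Q$ would be $\mathbb Rt$ and would contain $\nabla R(x_0)=-(I+Q)t$. That range is orthogonal to $x_0$, which contradicts $\langle\nabla R(x_0),x_0\rangle>0$.

The function $R(x(\lambda))$ is nonincreasing and has negative derivative at $1$. So the path stays away from $x_0$ when $\lambda$ stays away from $1$. Near $1$, we have $|\langle\nu,x(\lambda)-x_0\rangle|\le C\|\nu\|\|x(\lambda)-x_0\|^2$. For small $\nu$ and $d=x_0-\nu$, it follows that $(x_0,1)$ is the unique solution of (2).

The proximal map is jointly continuous in $(b,\lambda)$ and vanishes once $\lambda$ exceeds the dual norm of $b$. Hence every nearby pair $(b',d')$ has a solution $(x^*,\lambda^*)$ near $(x_0,1)$. In particular, $\lambda^*>0$ and $h=\nabla^2R(x^*)(x^*-d')\ne0$. For small $s>0$, put
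$$y_s=x^*+sh,\qquad w_s=\rho_s=\lambda^*\nabla R(y_s),\qquad x_s=b'-w_s,\qquad r_s=R(x_s).$$
With $\lambda=\lambda^*$, this point is feasible for (5), and
$$q=\lambda^*\big(R(x_s)-R(y_s)-\langle\nabla R(y_s),x_s-y_s\rangle\big)=O(s^2).$$
On the other hand, $L(x_s)=V(b')-s\lambda^*\|h\|^2+O(s^2)$. For every $\beta$, the tied objective is therefore below $V(b')$ when $s$ is small. ∎

### B.2 Proof of Theorem 3.2

**The new term vanishes at solutions.** Let $x\in S(b,\lambda)$, take valid dual variables, and set $r_i=R_i(x)$. If $x_g\ne0$, then $y_g=\lambda_gx_g/\|x_g\|$. On this group, $a_j=\lambda_0\operatorname{sgn}y_j$ whenever $y_j\ne0$.

If $x_g=0$, replace $a_g$ by the projection of $a_g+y_g$ onto the cube of radius $\lambda_0$, and replace $y_g$ by the remainder. This does not increase $\|y_g\|$, and it gives the same sign relation. With $s=\|y\|_1$, we obtain $q=J=0$.

It remains to prove (★) with $q+\kappa J$ in place of $q$. The argument of Appendix A.5 then applies unchanged. Restricting (13) to $Ax+w=c=b$ also gives exactness of the tied problem.

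**Rounding the group norms.** Leave a group unchanged if $x_g=0$ or $y_g=0$. Otherwise, let $\hat x,\hat y$ be the corresponding unit vectors. If $\hat x_j$ and $\hat y_j$ have the same sign, let $\mu_j$ be the one of smaller absolute value. If not, let $\mu_j=0$. Decompose
$$x_g=\|x_g\|\mu+\|x_g\|(\hat x-\mu),\qquad y_g=\|y_g\|\mu+\|y_g\|(\hat y-\mu).$$
Discard zero summands. Apply Lemma 2.3 with every pair in conflict except the two multiples of $\mu$.

We have $\|\mu\|\le1$, and both $\|\hat x-\mu\|$ and $\|\hat y-\mu\|$ are at most $\min\{1,\|\hat x-\hat y\|\}$. So the outputs satisfy
$$\operatorname{Var}X_g=\operatorname{Var}Y_g\le3\|x_g\|\|y_g\|\|\hat x-\hat y\|\le3\|\lambda_gx_g-r_gy_g\|.$$
The last step uses $\lambda_g\ge\|y_g\|$, $r_g\ge\|x_g\|$ and the identity
$$\|t\hat x-t'\hat y\|^2=(t-t')^2+tt'\|\hat x-\hat y\|^2.$$

Round the groups independently and put $U=X+Y$. In each group, either one output is zero or both are nonnegative multiples of $\mu$. Thus $X_g=\theta_gU_g$ and $Y_g=(1-\theta_g)U_g$ for some $\theta_g\in[0,1]$.

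Let $\phi(u)=\lambda_0\|u\|_1-\langle a,u\rangle$. The decompositions preserve coordinate signs, so $\mathbb E\phi(X)=\phi(x)$ and $\mathbb E\phi(Y)=\phi(y)$. By subadditivity, $\mathbb E\phi(U)\le q+J$.

**Rounding the $\ell_1$ norm.** If $\lambda_0=0$, put $(U',a')=(U,0)$. Otherwise, condition on the first stage. Write $a=\sum_\epsilon\omega_\epsilon\epsilon$ over the sign vectors $\epsilon\in\{\pm1\}^n$, with $\omega_\epsilon\ge0$ and $\sum_\epsilon\omega_\epsilon=\lambda_0$.

Apply Lemma 2.3 to the nonzero vectors $U_je_j$ and $\omega_\epsilon\epsilon$, with a conflict when $\epsilon_jU_j<0$. The outputs $U'$ and $a'$ each have conditional variance $\frac{\sqrt n}2\phi(U)$. They satisfy $a'\in\lambda_0'\partial\|U'\|_1$ for some $\lambda'_0\ge0$. Set
$$X'_g=\theta_gU'_g,\qquad Y'_g=(1-\theta_g)U'_g,\qquad W=w+A(A^\top A)^{-1}(a'+Y'-a-y).$$
Then $a'\in\lambda'_0\partial\|X'\|_1$, $Y'_g\in\|Y'_g\|\,\partial\|X'_g\|$ and $A^\top W=a'+Y'$. Hence $X'$ solves (1) for the labels $AX'+W$ and the weights $\lambda'_0$ and $\lambda'_g=\|Y'_g\|$.

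The pair $(X',W)$ has mean $(x,w)$. By the law of total variance, its variance is at most a constant times $q+J$. Since $\kappa\le1$, we have $q+J\le(q+\kappa J)/\kappa$. This proves (★).

**Convexity.** On the feasible set,
$$-\langle a,y\rangle=\tfrac12\|a\|^2+\tfrac12\|y\|^2-\tfrac12\|A^\top w\|^2.$$
By the choice of $\kappa$, both $\frac12\|w\|^2-\frac\kappa2\|A^\top w\|^2$ and $\frac12\|Ax-b\|^2-\frac\kappa2\|x\|^2$ are convex. Each function
$$\|\lambda_gx_g-r_gy_g\|+\tfrac12\big(\|x_g\|^2+\|y_g\|^2+\lambda_g^2+r_g^2\big)$$
is a maximum of convex quadratics, as one sees by writing the first norm as a maximum over unit vectors. Apart from convex terms, what remains of the penalty is
$$\langle\lambda,r\rangle+\kappa\lambda_0s-\frac\kappa2\sum_g(\lambda_g^2+r_g^2).$$
This becomes convex after adding $2(\|\lambda\|^2+\|r\|^2+s^2)$. ∎
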